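\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F_\kappa}

\title{\textbf{Recursive Rank Matching under Bounded Densities:\\
Sharp Rates and a Phase Transition at Density Ratio Nine}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Rank Matching (RRM) replaces optimal transport by the matching of two median $k$-d trees. Zhang, Wang and Zhang gave a convergence rate for a population-anchored version of RRM when the density on a $d$-dimensional box satisfies $m\le f\le M$. We determine the optimal exponent in their theorem and show that it equals $1/(2d)$ exactly when $M/m\le9$. We then remove the anchor. The fully empirical RRM has a strictly better worst-case exponent for every $d\ge2$ and every ratio $M/m$. For $d\ge40$, it attains the Wasserstein rate $n^{-1/d}$ uniformly over the class if and only if $M/m<9$. No smoothness is assumed. For every $d\ge3$, it attains this rate when the ratio is close to one, and for each continuous positive density.
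\end{abstract}

\section{Introduction}

Optimal transport compares probability measures through the geometry of the sample space, but exact plans are expensive for large samples. Recursive partitioning offers a cheap substitute. Each measure is cut repeatedly into halves of equal mass, and pieces with the same binary address are matched \cite{NIO,NN,BSP}. When the cuts cycle through the axes, the resulting $L_2$ cost is the \emph{Recursive Rank Matching} (RRM) distance of Zhang, Wang and Zhang \cite{ZWZ}.

Their main theorem \cite[Theorem 3.8]{ZWZ} concerns a density $0<m\le f\le M$ on a box, with the sample ordered by the tree of the \emph{population}. For $d\ge2$ and $\kappa=M/m$, it states that the expected error of this anchored construction is
\begin{equation}\label{eq:old}
O(n^{-\alpha/2}),\qquad \alpha=\frac1d\log_2\frac{2\kappa}{2\kappa-1}.
\end{equation}
Two questions remain. First, the exponent tends to zero as $\kappa$ grows, and it is not clear how the true rate depends on $\kappa$. Second, the algorithm uses the tree of the \emph{sample}, for which \cite{ZWZ} proves consistency only at a fixed depth.

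For the first question, we show that the optimal exponent is $\gamma/(4d)$, where $\gamma\in(1,2]$ is the worst-case decay exponent of the mean squared cell diameter. There is a phase transition: $\gamma=2$ for $\kappa\le9$, and $\gamma<2$ for $\kappa>9$. At $\kappa=9$, for instance, the optimal exponent is $0.5/d$, while \eqref{eq:old} gives about $0.041/d$. For $\kappa<9$ we find the rate of every density up to constants.

For the second question, we follow the error of each empirical cut down the tree. A misplaced cut moves a thin slab of mass, which displaces later cuts, and a rough density can amplify this effect at every level. We bound the amplification by the discounted variation of a bounded martingale. As a result, for $d\ge40$ the fully empirical RRM converges uniformly at the Wasserstein rate $n^{-1/d}$ exactly when $\kappa<9$. We also give sufficient conditions for this rate in every dimension $d\ge3$, and a rate that improves on the anchored one for all $d\ge2$ and all $\kappa$.

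Section~\ref{sec:related} reviews related work. Section~\ref{sec:main} defines the distances and states the rates. Section~\ref{sec:prop} describes how splitting errors propagate, and Section~\ref{sec:concl} discusses limitations. All proofs are in the Appendix.

\paragraph{Notation}
Throughout, $d\ge2$, $n\ge2$ and $N=\lfloor\log_2n\rfloor$. We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_4$ for the $L_4$ norm of a random variable. A binary word $s$ has length $|s|$ and half-open dyadic interval $I_s\subset[0,1)$. We write $u\preceq s$ if $u$ is a prefix of $s$, and $u\prec s$ if it is a proper prefix. The prefixes of $t\in[0,1)$ are the words $s$ with $t\in I_s$. Constants $C,c>0$ depend only on $d$ and $\kappa$ unless stated otherwise. The symbol $\asymp$ denotes two-sided bounds with such constants for all large values of the index.

\section{Related work}\label{sec:related}

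\subsection{Recursive transport surrogates}

The equal-mass construction is due to Nurbekyan, Iannantuono and Oberman \cite{NIO}, and the associated distance is studied in \cite{NN}. The anchored formulation of \cite{ZWZ} parallels the analysis of the Hilbert curve projection distance \cite{HCP}. HiMAP \cite{HiMAP} uses conditional-median trees under the same density bounds. It establishes continuity properties and analyzes empirical trees at fixed depth. Our estimates hold down to the leaves.

\subsection{Random matching and median trees}

Recursive bisection was used to match uniform samples by Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. For a law $\mu$ on the unit cube with $d\ge5$, one has $\E W_2^2(\mu,\mu_n)\le Cn^{-2/d}$ \cite{FG}. If the density is bounded, a volume argument gives $W_2(\mu,\nu)\ge cn^{-1/d}$ for every $\nu$ with $n$ atoms. Thus $n^{-1/d}$ is the best rate that a transport surrogate can have.

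First-moment bounds on the diameter of median-tree cells are classical \cite[Chapter 20]{DGL}. Bazzani and Dasgupta \cite{BD} give such a bound for all absolutely continuous laws on the cube, and control aspect ratios for uniform data. The $L_2$ cost requires the second moment, and this is where the threshold appears. To our knowledge the threshold has not been observed before.

\subsection{Martingale methods}

We borrow two techniques. Theorem~\ref{thm:cells} uses the Bellman function method of Burkholder \cite{Burk}. Lemma~\ref{lem:var} is a discounted form of the estimate of Mertens and Zamir \cite{MZ}, who showed that the maximal variation of a bounded martingale is governed by the normal density evaluated at a quantile. We prove the versions that we need.

\section{Sharp rates for recursive rank matching}\label{sec:main}

Section~\ref{sec:rrm} studies the population tree. Sections~\ref{sec:anch} and~\ref{sec:full} treat the anchored and the fully empirical distances.

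\subsection{Recursive rank matching distance}\label{sec:rrm}

\begin{assumption}[Bounded density ratio]
The law $\mu$ belongs to the class $\F$ of probability measures on $[0,1]^d$ with a measurable density $f$ such that $0<m\le f\le M$ for some $m,M$ with $M/m\le\kappa$.
\end{assumption}

This is the assumption of \cite{ZWZ}. Another root box is handled by rescaling the axes, which changes only the constants.

\begin{definition}[Mass-median tree]
Let $Q_\emptyset=[0,1]^d$ and $j(s)=1+(|s|\bmod d)$. Given $Q_s$, let $c_s$ be the median of coordinate $j(s)$ under $\mu$ restricted to $Q_s$. Put
\[
H_{s0}=\{x:x_{j(s)}\le c_s\},\qquad H_{s1}=\{x:x_{j(s)}>c_s\},\qquad Q_{s0}=Q_s\cap H_{s0},\qquad Q_{s1}=Q_s\cap H_{s1}.
\]
Let $L_i(s)$ be the side lengths of $Q_s$ and $\ell_s$ its diameter. The mean squared diameter at depth $h$ is
\[
D_h=D_h(\mu)=2^{-h}\sum_{|s|=h}\ell_s^2 .
\]
\end{definition}

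Set $\rho=\kappa/(\kappa+1)$. Two siblings have equal mass, so $\theta_s:=|Q_{s0}|/|Q_s|\in[1-\rho,\rho]$. Any $d$ consecutive levels cut each side once, and $\theta^2+(1-\theta)^2\ge1/2$. Hence the descendants $s$ of $u$ with $|s|=|u|+k$ satisfy
\begin{equation}\label{eq:basic}
\ell_s\le\rho^{\lfloor k/d\rfloor}\ell_u,\qquad 2^{-k}\sum_s\ell_s^2\ge4^{-\lceil k/d\rceil}\ell_u^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:D}
D_{h+k}\le\rho^{2\lfloor k/d\rfloor}D_h,\qquad D_h\le4^{1+k/d}D_{h+k}.
\end{equation}
Let $T_\mu(t)$ be the unique point that lies in $\overline{Q_s}$ for all prefixes $s$ of $t$. The address $U$ of a point $x\sim\mu$, read as a binary fraction, is uniform, and $T_\mu(U)=x$ almost surely. So $T_\mu$ sends Lebesgue measure on $I_s$ to $\mu|_{Q_s}$. The RRM distance is $\RRM(\mu,\nu)=\|T_\mu-T_\nu\|_{L_2[0,1]}$.

\begin{theorem}[Phase transition for the cell diameters]\label{thm:cells}
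Let $\overline D_h=\sup_{\mu\in\F}D_h(\mu)$. The limit $\gamma=\gamma(d,\kappa)=-\lim_{h\to\infty}(d/h)\log_2\overline D_h$ exists, and
\[
1<\min\Big\{2,\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big\}\le\gamma\le2 .
\]
\begin{enumerate}
\item[(a)] If $\kappa<9$, then $D_h(\mu)\asymp4^{-h/d}$ for every $\mu\in\F$.
\item[(b)] If $\kappa=9$, then $\gamma=2$, but $4^{h/d}\overline D_h\to\infty$.
\item[(c)] If $\kappa>9$, there are $\varepsilon>0$ and a single $\mu\in\F$ with $D_h(\mu)\ge c\,2^{-(2-\varepsilon)h/d}$ for all $h$. Thus $\gamma<2$.
\end{enumerate}
\end{theorem}

All cells of a given depth have comparable volume. The theorem identifies the density ratio at which long thin cells can begin to dominate the quadratic cost.

\subsection{Statistical convergence of the anchored empirical RRM}\label{sec:anch}

Let $x_1,\dots,x_n$ be independent with law $\mu$ and empirical measure $\mu_n$. Let $F_n$ be the empirical distribution function of their addresses. Almost surely this is the prefix-mass function of \cite{ZWZ}. With $F_n^{-1}(t)=\inf\{y:F_n(y)>t\}$, the anchored distance is
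\[
\RRM_{\rm a}(\mu,\mu_n)=\|T_\mu-T_\mu\circ F_n^{-1}\|_{L_2[0,1]}.
\]

\begin{lemma}[Continuity in mean square]\label{lem:cont}
Let $(t,t')$ be a random pair in $[0,1)^2$ with $t$ uniform. Suppose that $\PP(t\in I_s,\ t'\notin I_s)\le\varepsilon$ for all $|s|\le K$. Then
\[
\E\|T_\mu(t)-T_\mu(t')\|^2\le
\begin{cases}(1+C\varepsilon2^K)D_K,&d\ge3,\\ (1+C\varepsilon K2^K)D_K,&d=2.\end{cases}
\]
\end{lemma}

\begin{theorem}[Optimal rate for the anchored empirical RRM]\label{thm:anch}
For $\mu\in\F$, $\RRM_{\rm a}(\mu,\mu_n)\to0$ almost surely. Moreover,
\[
\sup_{\mu\in\F}\E\,\RRM_{\rm a}(\mu,\mu_n)=n^{-\gamma/(4d)+o(1)}.
\]
If $\kappa<9$, then every $\mu\in\F$ satisfies
\[
\E\,\RRM_{\rm a}(\mu,\mu_n)\asymp
\begin{cases}n^{-1/(2d)},&d\ge3,\\ n^{-1/4}\sqrt{\log n},&d=2.\end{cases}
\]
\end{theorem}

The exponent is strictly larger than that of \eqref{eq:old} for every $\kappa>1$, and it always exceeds $1/(4d)$.

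\begin{remark}
The derivation of \eqref{eq:old} uses H\"older continuity of $T_\mu$ \cite[Lemma 3.7]{ZWZ}. This fails for $d\ge2$, since the second coordinate of $T_\mu$ jumps from $1$ to $0$ at $t=1/2$. Lemma~\ref{lem:cont} takes its place. By Theorem~\ref{thm:anch}, the bound \eqref{eq:old} is nevertheless true, except for the uniform law in the plane, where it misses a factor $\sqrt{\log n}$.
\end{remark}

\subsection{Statistical convergence of the fully empirical RRM}\label{sec:full}

Now build the tree from the sample. A node $s$ with $n_s\ge2$ points is cut at the $\lceil n_s/2\rceil$-th smallest value $\hat c_s$ of coordinate $j(s)$. This defines half-spaces $\hat H_s$ and cells $\hat Q_s\subset[0,1]^d$. Ties have probability zero, so the counts $n_s$ are deterministic and equal $n2^{-|s|}$ rounded up or down. Each leaf holds one point and has depth $N$ or $N+1$.

Let $\hat T_n(t)$ be the point in the leaf whose address is a prefix of $t$, and put
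\[
\RRM(\mu,\mu_n)=\|T_\mu-\hat T_n\|_{L_2[0,1]}.
\]
The law of $\hat T_n$ is $\mu_n$ when $n=2^N$. For other $n$, its weights are within a factor two of $1/n$. Corollary~\ref{cor:two} treats equal weights for all $n$.

To state the main condition, let $G$ be a standard normal variable, and define $x_\kappa\ge0$ and $\lambda_*$ by
\[
x_\kappa=(\kappa-1)\,\E(G-x_\kappa)_+,\qquad \lambda_*=\sqrt2\,(2\rho)^{-2/d}.
\]
The number $x_\kappa$ is unique, and is continuous and increasing in $\kappa$. The condition is
\begin{equation}\label{eq:cond}
d\ge5\qquad\text{and}\qquad\frac{x_\kappa}{\sqrt{2(\lambda_*-1)}}+\frac{2\rho}{\lambda_*^d-1}<1 .
\end{equation}
It is preserved when $d$ increases or $\kappa$ decreases. It holds, for example, at $(d,\kappa)=(5,2)$, $(10,4)$, $(20,7)$ and $(40,9)$.

\begin{theorem}[Rates for the fully empirical RRM]\label{thm:full}
Let $\mu\in\F$. Almost surely, $\RRM(\mu,\mu_n)\to0$ and $\RRM(\mu,\mu_n)^2\ge cD_N$. Moreover:
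\begin{enumerate}
\item[(a)] There is $\beta=\beta(\kappa)\in(1/2,1)$ such that $\E\,\RRM(\mu,\mu_n)^2\le CD_{\lfloor\beta N\rfloor}$. Hence $\E\,\RRM(\mu,\mu_n)\le n^{-\beta\gamma/(2d)+o(1)}$ uniformly on $\F$.
\item[(b)] Under \eqref{eq:cond}, $\E\,\RRM(\mu,\mu_n)^2\le CD_N$. If also $\kappa<9$, then $\E\,\RRM(\mu,\mu_n)\asymp n^{-1/d}$.
\item[(c)] For each $d\ge3$ there is $\omega_d>0$ with the following property. If $f(x)\le(1+\omega_d)f(y)$ whenever $\|x-y\|\le R_0$, for some $R_0>0$, then $\E\,\RRM(\mu,\mu_n)^2\le C(d,\kappa,R_0)\,n^{-2/d}$.
\end{enumerate}
\end{theorem}

Since $\beta>1/2$, part (a) shows that the sample's own tree always has a better worst-case exponent than the population tree. Part (b) determines the error of each individual law up to constants. Part (c) covers all continuous positive densities, and all measurable densities with $M/m\le1+\omega_d$.

For two samples $X,Y$ of size $n$, let $\RRM(X,Y)^2$ be the average, over the $n$ leaves, of the squared distance between the two points with that address. Thus $\RRM(X,Y)$ is the output of \cite[Algorithm 1]{ZWZ}.

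\begin{corollary}[Two-sample rates]\label{cor:two}
Let $X,Y$ be independent samples of size $n$ from $\mu,\nu\in\F$. Let $B_\mu$ and $B_\nu$ be any of the mean-square upper bounds in Theorem~\ref{thm:full} that apply to $\mu$ and to $\nu$. Then
\[
\E\,|\RRM(X,Y)-\RRM(\mu,\nu)|^2\le C(B_\mu+B_\nu).
\]
If $\mu=\nu$ and \eqref{eq:cond} holds, then $\E\,\RRM(X,Y)^2\asymp D_N(\mu)$.
\end{corollary}

\begin{corollary}[Sharp threshold for the Wasserstein rate]\label{cor:nine}
For $d\ge40$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\kappa<9$;
\item[(ii)] $\sup_{\mu\in\F}\E\,\RRM(\mu,\mu_n)=O(n^{-1/d})$;
\item[(iii)] $\sup_{\mu\in\F}\E\,\RRM(X,Y)^2=O(n^{-2/d})$, where $X,Y$ are independent samples from $\mu$.
\end{enumerate}
If $\kappa>9$, one fixed law violates both bounds by a power of $n$. The implication (ii)$\Rightarrow$(i) holds for every $d\ge2$.
\end{corollary}

In these dimensions, matching two samples by their $k$-d trees is therefore optimal up to a constant factor, throughout $\F$, precisely when $\kappa<9$.

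\section{The propagation of splitting errors}\label{sec:prop}

Section~\ref{sec:exit} reduces Theorem~\ref{thm:full} to the nodes where the two trees first differ noticeably. Section~\ref{sec:three} gives the estimates for these nodes.

\subsection{Good nodes and exits}\label{sec:exit}

For $|s|\le N$, let $r_{s,i}$ be the larger of the two distances between corresponding endpoints of the $i$-th sides of $Q_s$ and $\hat Q_s$, divided by $L_i(s)$. Put
\[
r_s=\max_i r_{s,i},\qquad A_s^+=\hat Q_s\setminus Q_s,\qquad A_s^-=Q_s\setminus\hat Q_s,\qquad a_s=\max_\pm\mu(A_s^\pm).
\]
Let $Q_s^*$ be the concentric closed box with twice the sides of $Q_s$, intersected with $[0,1]^d$. The local sampling noise is
\[
\xi_s=\frac1n+\sup\{|\mu_n(B)-\mu(B)|:\ B\subset Q_s^*\text{ an axis-parallel box}\}.
\]

\begin{definition}[Good nodes and exits]
Fix $0<\delta\le(1-\rho)/8$, depending only on $d$ and $\kappa$. A node $s$ is \emph{good} if $r_u\le\delta$ for all $u\preceq s$. It is an \emph{exit} if it is not good but its parent is. Let $\chi_s$ be the indicator that $s$ is good or an exit, and put
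\[
\mathcal E_K=\sum_{s\text{ exit},\ |s|\le K}2^{-|s|}\ell_s^2 .
\]
\end{definition}

\begin{lemma}[Reduction to exits]\label{lem:red}
Let $|s|\le N$ and $K\le N$.
\begin{enumerate}
\item[(i)] $\|\xi_s\|_4\le C(2^{|s|}n)^{-1/2}$.
\item[(ii)] If $s$ is good and $|s|<N$, then $|\mu(\hat Q_v)-\mu(Q_v)|\le\xi_s$ for $v\in\{s,s0,s1\}$.
\item[(iii)] If $\chi_s=1$, then $\min\{r_s,1\}\le C2^{|s|}a_s$.
\item[(iv)] $\RRM(\mu,\mu_n)^2\le C(D_K+\mathcal E_K)$.
\end{enumerate}
\end{lemma}

\subsection{Stability estimates}\label{sec:three}

Misplaced mass cannot concentrate on the faces of two different directions at once. This gives a contraction along every branch, for any $\kappa$.

\begin{lemma}[Contraction along a branch]\label{lem:branch}
Let $\varepsilon_0=(1-\rho)/(2\kappa)$ and $\tau=(1-\varepsilon_0^2)^{1/2}$. Then $\|\chi_sa_s\|_4\le C\tau^{|s|}n^{-1/2}$ for $|s|\le N$.
\end{lemma}

To reach the leaves, we sum over branches. Apart from the cuts parallel to it, a misplaced slab affects later cuts essentially only through the variation of the density on that slab. The next lemma limits this variation across all scales together.

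\begin{lemma}[Discounted variation]\label{lem:var}
Let $(g_k)$ be a martingale with values in $[m,\kappa m]$, where $m>0$ and $g_0$ is constant. For $\lambda>1$,
\[
\sum_{k\ge1}\lambda^{-k}\,\E|g_k-g_{k-1}|\le\frac{x_\kappa}{\sqrt{2(\lambda-1)}}\,g_0 .
\]
\end{lemma}

\begin{lemma}[Stability down to the leaves]\label{lem:leaves}
Under \eqref{eq:cond}, one can choose $\delta$ so that $\E\,\mathcal E_K\le C(2^K/n)^{1/2}D_K$ for all $K\le N$.
\end{lemma}

When the density varies little at small scales, we can follow the faces directly.

\begin{lemma}[Small local oscillation]\label{lem:osc}
For $d\ge3$ there is $\omega_d\in(0,1]$ such that, under the hypothesis of Theorem~\ref{thm:full}(c), $\PP(s\text{ is an exit})\le C(d,\kappa,R_0)\,4^{|s|}n^{-2}$ for $|s|\le N$.
\end{lemma}

\section{Conclusion}\label{sec:concl}

We have expressed the optimal anchored exponent through the geometry of the population tree, and found a transition at $M/m=9$. The fully empirical RRM has a better worst-case exponent, and for $d\ge40$ the same threshold decides whether it attains the Wasserstein rate.

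\textit{Limitations and Future Work:} For $3\le d<40$, our results place the critical ratio of the fully empirical RRM in $(1,9]$, and we leave its value open. We have not optimized the number $40$. We have no closed form for $\gamma$ when $\kappa>9$, and we do not claim that $\beta$ is optimal. The sharp fully empirical rate for rough densities in the plane is also left open.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cells}}]
Let $s_h$ be the prefix of length $h$ of a uniform address, and put $b_k=\max_i\sup_{\mu\in\F}\E L_i(s_{kd})^2$. The conditional law on a cell, rescaled to the unit cube, belongs to $\F$. Hence $b_{k+l}\le b_kb_l$. Since $b_k\le\overline D_{kd}\le db_k$ and $\overline D_h$ is nonincreasing, Fekete's lemma shows that $\gamma$ exists. By \eqref{eq:D}, $D_h\ge c4^{-h/d}$, so $\gamma\le2$.

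Fix a direction $i$, and let $k_i(h)$ be the number of cuts in that direction among the first $h$. For a constant $v_0>0$, put
\[
V_h=v_02^h|Q_{s_h}|,\qquad Z_h=2^{k_i(h)}L_i(s_h).
\]
Each step multiplies $V$ by $2\theta_{s_h}$ or $2(1-\theta_{s_h})$ with equal probability, so $V$ is a martingale. A cut in direction $i$ leaves $Z/V$ unchanged. Any other cut leaves $Z$ unchanged.

\medskip\noindent\textbf{Step 1: upper bounds.}
Let $1<p\le2$ and $w=(p+1)/(p-1)$. Suppose $\kappa<w^2$, that is, $p<(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Define
\[
\phi(v)=\begin{cases}(v-1)v^{-p},&1\le v\le w,\\ (w^2-v)w^{-p-1},&w\le v\le w^2,\end{cases}\qquad \psi(v)=v^p\phi(v).
\]
Both pieces of $\phi$ have value $(w-1)w^{-p}$ and slope $-w^{-p-1}$ at $w$. On $[1,w]$, $\psi$ is affine and
$\phi''=pv^{-p-2}((p-1)v-(p+1))\le0$. On $[w,w^2]$, $\phi$ is affine and
$\psi''=pw^{-p-1}v^{p-2}((p-1)w^2-(p+1)v)\le0$. So both functions are concave.

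Take $v_0=w\sqrt{mM}$. Then $V_h\in[w/\sqrt\kappa,w\sqrt\kappa]\subset(1,w^2)$, where $\phi$ is bounded away from zero. The process
\[
Z_h^p\phi(V_h)=(Z_h/V_h)^p\psi(V_h)
\]
is a supermartingale, by concavity of $\psi$ at cuts in direction $i$ and of $\phi$ at the others. Thus $\E Z_h^p\le C_{p,\kappa}$. Since $L_i^2\le L_i^p$, we get $D_h\le C_{p,\kappa,d}2^{-ph/d}$. This proves the lower bound on $\gamma$, and $p=2$ gives (a).

\medskip\noindent\textbf{Step 2: densities with a prescribed tree.}
A \emph{strategy} from $v$ in a compact interval $J\subset(0,\infty)$ is a family $v_s\in J$ with $v_\emptyset=v$ and $v_s=(v_{s0}+v_{s1})/2$. Cut each $Q_s$ in direction $j(s)$ in the ratio $v_{s0}:v_{s1}$, and call the cut \emph{even} if $v_{s0}=v_{s1}$. Then $|Q_s|=2^{-|s|}v_s/v$. The functions equal to $v/v_s$ on the cells of depth $h$ form a bounded martingale under Lebesgue measure. Their limit is a density with ratio at most $\max J/\min J$ that gives mass $2^{-|s|}$ to each $Q_s$. Its median tree is therefore the prescribed one. From now on $i=1$, so that $D_{kd}\ge4^{-k}\E Z_{kd}^2$.

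\medskip\noindent\textbf{Step 3: the critical ratio.}
Let $\phi_k(v)$ be the supremum of $\E Z_{kd}^2$ over strategies from $v$ in $[1,9]$. Appending even cuts shows that $1\le\phi_k\le\phi_{k+1}$. We claim that $\sup_v\phi_k(v)\to\infty$, which implies (b).

Otherwise $\phi_\infty=\lim\phi_k$ is bounded. Let $v=(v_++v_-)/2$ with $v_\pm\in[1,9]$. Begin with a cycle of $d$ levels that is uneven only in direction $2$, or only in direction $1$, where it sends $v$ to $v_\pm$. Continuing nearly optimally gives, respectively,
\[
\phi_\infty(v)\ge\tfrac12\sum_\pm\phi_\infty(v_\pm),\qquad v^2\phi_\infty(v)\ge\tfrac12\sum_\pm v_\pm^2\phi_\infty(v_\pm).
\]
Bounded midpoint-concave functions are concave, so $\phi_\infty$ and $v^2\phi_\infty$ are concave on $(1,9)$. Both are at least $1$. Let $y$ and $y'$ be the value and right derivative of $\phi_\infty$ at $3$. The tangents at $3$, evaluated as $v\to9$ and $v\to1$ respectively, give
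\[
1\le y+6y',\qquad 1\le9y-2(6y+9y')=-3(y+6y').
\]
This is a contradiction.

\medskip\noindent\textbf{Step 4: above the critical ratio.}
For $\kappa>9$, choose $J=[a,9a]\subset(1,\kappa)$ and an integer $k_0$ with $8a/k_0\le\min\{a-1,\kappa-9a\}$. Given $v,v'\in J$, consider $k_0$ cycles from $v'$ with increments $\pm(v-v')/k_0$ in direction $2$ and even cuts in the other directions. Once a minus sign occurs, use only even cuts. This procedure stays in $[1,\kappa]$, leaves $Z$ unchanged, and ends at $v$ with probability at least $2^{-k_0}$.

By Step 3 and scaling, some strategy in $J$, from some $v$, has $\E Z_{kd}^2\ge2^{k_0+1}$ for some $k$. Run it for $k$ cycles, and then run the return procedure. Restart at the nodes that end at $v$, and use even cuts forever below the others. After $l$ rounds, $\E Z^2_{l(k+k_0)d}\ge2^l$. Step 2 now gives (c), with $\varepsilon=1/(k+k_0)$.
\end{proof}

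\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cont}}]
Pairs with a common prefix of length $K$ contribute at most $D_K$. A word $u$ with $|u|<K$ is the longest common prefix with probability at most $2\varepsilon$, and then the squared distance is at most $\ell_u^2$. The total is at most $D_K+2\varepsilon\sum_{h<K}2^hD_h$. By \eqref{eq:D}, $2^hD_h\le4\cdot2^{-(1-2/d)(K-h)}2^KD_K$. Summing over $h$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:anch}}]
Let $\Delta_n=\sup_t|F_n(t)-t|$, so that $|F_n^{-1}(t)-t|\le\Delta_n$.

\medskip\noindent\textbf{Step 1: upper bounds.}
Given the sample, Lemma~\ref{lem:cont} applies to $t'=F_n^{-1}(t)$ with $\varepsilon=2\Delta_n$ and any $K$. Almost sure convergence follows from $\Delta_n\to0$ and $D_K\to0$. Now take $K=\lfloor N/2\rfloor$. Since $\E\Delta_n\le Cn^{-1/2}$, the mean of $\RRM_{\rm a}^2$ is at most $CD_K$ if $d\ge3$, and at most $C(K+1)D_K$ if $d=2$. Theorem~\ref{thm:cells} gives all the upper bounds.

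\medskip\noindent\textbf{Step 2: jumps of the tree curve.}
Fix $k$ with $\rho^{\lfloor k/d\rfloor}\le1/4$. For $i\ne j(s)$, the cell $Q_{s01^k}$ touches the upper $i$-face of $Q_s$, and $Q_{s10^k}$ touches the lower one. Both have $i$-th side at most $L_i(s)/4$. So they are at least $L_i(s)/2$ apart in coordinate $i$.

Let $\Omega_n$ be the event that $\Delta_n<2n^{-1/2}$ and $F_n(t)-t>n^{-1/2}$ on $[1/4,3/4]$. Its probability does not depend on $\mu$. By Donsker's theorem and the support property of the Brownian bridge, $\liminf\PP(\Omega_n)>0$.

Call $s$ \emph{central} if it begins with $01$ or $10$. Let $s$ be central with $|s|\le K-k-2$, and let $t_s$ be the midpoint of $I_s$. Almost surely on $\Omega_n$, every $t\in[t_s,t_s+n^{-1/2})$ satisfies $F_n^{-1}(t)\in[t_s-2n^{-1/2},t_s)$. Hence $t\in I_{s10^k}$ and $F_n^{-1}(t)\in I_{s01^k}$. These intervals of $t$ are disjoint, because the $t_s$ are distinct multiples of $2^{-K}\ge n^{-1/2}$. So each such $s$ contributes at least $\frac14n^{-1/2}\sum_{i\ne j(s)}L_i(s)^2$ to $\RRM_{\rm a}^2$. The direction $j(s)$ is counted at the child $s0$, where its length is at least $(1-\rho)L_{j(s)}(s)$. Therefore, on $\Omega_n$,
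\begin{equation}\label{eq:low}
\RRM_{\rm a}(\mu,\mu_n)^2\ge cn^{-1/2}\sum_{h=2}^{K-k-3}\ \sum_{|s|=h,\ s\text{ central}}\ell_s^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: lower bounds.}
By \eqref{eq:basic}, the inner sum is at least $c2^h4^{-h/d}$. This gives the two lower bounds stated for $\kappa<9$. For general $\kappa$, let $h=K-k-3$, and choose $\nu\in\F$ with $D_{h-d}(\nu)\ge\overline D_{h-d}/2$. Let $\mu\in\F$ consist of equally weighted copies of $\nu$ in the $2^d$ dyadic subcubes. These subcubes are its cells of depth $d$, so the inner sum at depth $h$ equals $2^hD_{h-d}(\nu)/8$. The right side of \eqref{eq:low} is then at least $n^{-\gamma/(2d)+o(1)}$.
\end{proof}

The proof of Theorem~\ref{thm:full} uses the lemmas of Section~\ref{sec:prop}, which are proved independently afterwards.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:full}}]
For a box $B\subset[0,1]^d$ and any point $y$,
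\begin{equation}\label{eq:variance}
\int_B\|x-y\|^2d\mu\ge\frac{m|B|\operatorname{diam}(B)^2}{12}\ge\frac{\mu(B)\operatorname{diam}(B)^2}{12\kappa}.
\end{equation}
The map $\hat T_n$ is constant on each $I_s$ with $|s|=N+1$. Hence $\RRM(\mu,\mu_n)^2\ge D_{N+1}/(12\kappa)\ge cD_N$.

Lemma~\ref{lem:red}(iii), Lemma~\ref{lem:branch} and Markov's inequality give
\begin{equation}\label{eq:exitprob}
\PP(s\text{ is an exit})\le C(2\tau)^{4|s|}n^{-2}.
\end{equation}
For fixed $K$, the Borel--Cantelli lemma shows that $\mathcal E_K=0$ for all large $n$, almost surely. Lemma~\ref{lem:red}(iv) then gives almost sure convergence.

Suppose that $\PP(s\text{ is an exit})\le C4^{|s|-K}$ for all $|s|\le K$. By \eqref{eq:D} and $d\ge2$,
\[
\E\,\mathcal E_K\le C\sum_{h\le K}4^{h-K}D_h\le CD_K,
\]
and so $\E\,\RRM(\mu,\mu_n)^2\le CD_K$. For (a), put $\beta=1/(2\log_2(2\tau))$. It lies in $(1/2,1)$ because $15/16\le\tau^2<1$. With $K=\lfloor\beta N\rfloor$ we have $(2\tau)^K\le\sqrt n$ and $(2\tau)^4\ge4$, so \eqref{eq:exitprob} gives the required bound.

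For (c), Lemma~\ref{lem:osc} gives that bound with $K=N$. At some depth divisible by $d$, and depending only on $d,\kappa,R_0$, every cell has density ratio at most $1+\omega_d\le2$. Theorem~\ref{thm:cells}(a), applied within these cells, gives $D_N\le C(d,\kappa,R_0)n^{-2/d}$.

Part (b) follows from Lemmas~\ref{lem:red}(iv) and~\ref{lem:leaves} with $K=N$, the lower bound above, and Theorem~\ref{thm:cells}(a).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:two}}]
\textbf{Step 1: upper bound.}
Let $\pi_n$ spread mass $1/n$ uniformly over each leaf interval. Its density is at most $2$, and $\RRM(X,Y)$ is the $L_2(\pi_n)$ distance between the two empirical maps. Hence
\[
\big|\RRM(X,Y)-\|T_\mu-T_\nu\|_{L_2(\pi_n)}\big|\le\sqrt2\,\big(\RRM(\mu,\mu_n)+\RRM(\nu,\nu_n)\big).
\]
Couple a uniform $t$ with $t'\sim\pi_n$ by matching as much mass as possible within the intervals of depth $N$, then within those of depth $N-1$, and so on. Then $\PP(t,t'\in I_s)=\min\{2^{-|s|},n_s/n\}$ for $|s|\le N$. So Lemma~\ref{lem:cont} applies with $K=N$ and $\varepsilon=1/n$. It gives $\E\|T_\mu(t)-T_\mu(t')\|^2\le CB_\mu$; for $d=2$ we use $(N+1)D_N\le CD_{\lfloor\beta N\rfloor}$, which follows from \eqref{eq:D}. The same holds for $\nu$. By the triangle inequality, $\|T_\mu-T_\nu\|_{L_2(\pi_n)}$ is within $C(B_\mu+B_\nu)^{1/2}$ of $\RRM(\mu,\nu)$.

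\medskip\noindent\textbf{Step 2: lower bound.}
By Lemma~\ref{lem:leaves}, we can fix $k=k(d,\kappa)$ with $2^k>d$ such that $K=N-k$ satisfies $\E\,\mathcal E_K\le D_K/2$ for the tree of $X$. Call a point of $X$ a \emph{pivot} if it defines a cut at a depth less than $K$. A pivot in a cell of depth $K$ lies on an upper face of that cell. As there are no ties, the cell contains at most $d$ pivots. Since $2^k\le n_s\le2^{k+1}$, it also contains a non-pivot.

Condition on $Y$, on the index and position of the pivot of each cut, and on the allocation of indices to the nodes of depth $K$. The only constraint on each non-pivot is that it lies in its cell $\hat Q_s$. So the non-pivots are conditionally independent, with laws $\mu(\cdot\mid\hat Q_s)$. The pairs in node $s$ cost at least $n_s^{-1}\|\sum x-\sum y\|^2$, where the sums run over that node. By \eqref{eq:variance}, the conditional mean of this quantity is at least $c\operatorname{diam}(\hat Q_s)^2$, which is at least $c\ell_s^2$ if $s$ is good. Every node that is not good has an exit as a prefix. Therefore
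\[
\E\,\RRM(X,Y)^2\ge c\,\E\sum_{|s|=K,\ s\text{ good}}2^{-K}\ell_s^2\ge c(D_K-\E\,\mathcal E_K)\ge cD_N .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:nine}}]
We have $\E(G-0.862)_+<0.1077<0.862/8$, so $x_9<0.862$. For $d=40$ and $\kappa=9$, we have $2\rho=1.8$ and $\lambda_*=\sqrt2\cdot1.8^{-1/20}>1.3732$. Thus $\sqrt{2(\lambda_*-1)}>0.8639$, and $\lambda_*^{40}=2^{20}/3.24$. The left side of \eqref{eq:cond} is less than $0.998+10^{-5}$. So \eqref{eq:cond} holds for all $d\ge40$ and all $\kappa$ up to some number larger than $9$.

In this range, Theorem~\ref{thm:full} and Corollary~\ref{cor:two} give $\E\,\RRM(\mu,\mu_n)\asymp D_N^{1/2}$ and $\E\,\RRM(X,Y)^2\asymp D_N$. The claims follow from Theorem~\ref{thm:cells}, because $\F$ increases with $\kappa$. The implication (ii)$\Rightarrow$(i) uses only $\RRM(\mu,\mu_n)^2\ge cD_N$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:red}}]
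(i) We use Kiefer's inequality \cite{Kiefer}, extended from orthants to boxes by inclusion--exclusion: the empirical measure $P_k$ of $k$ independent points from any law $P$ on $\mathbb R^d$ satisfies
$\PP(\sqrt k\sup_B|P_k(B)-P(B)|>t)\le C_de^{-c_dt^2}$.
Let $p=\mu(Q_s^*)$, so that $2^{-|s|}\le p\le\kappa2^{d-|s|}$ and $np\ge1$. Condition on the binomial number $k$ of sample points in $Q_s^*$. This gives
\[
\|\xi_s\|_4\le n^{-1}\big(1+\|k-np\|_4+C\|\sqrt k\|_4\big)\le C\sqrt{p/n}.
\]

(ii) We have $\hat Q_v\subset\hat Q_s\subset Q_s^*$ and $|\mu_n(\hat Q_v)-2^{-|v|}|\le1/n$.

(iii) Choose $i$ with $r_{s,i}=r_s$. If $s$ is an exit, this is the direction of the last cut. In either case, the errors in all other directions are at most $\delta\le1/16$. The symmetric difference of the two $i$-th sides has length at least $\min\{r_s,1\}L_i(s)$. Its product with the intersections of the other sides lies in $Q_s\triangle\hat Q_s$. Hence $2a_s\ge\kappa^{-1}(7/8)^{d-1}\min\{r_s,1\}2^{-|s|}$.

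(iv) Let $u$ be the longest good prefix of $t$ with $|u|\le K$. Both $T_\mu(t)$ and $\hat T_n(t)$ lie in $Q_u^*$, so their distance is at most $2\ell_u$. If $|u|<K$, the next prefix $s$ is an exit, and $\ell_u\le\ell_s/(1-\rho)$. Now integrate over $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:branch}}]
Let $s$ be good, with a child $s'$ of depth at most $N$. If $\hat H_{s'}\subset H_{s'}$, then $A_{s'}^+\subset A_s^+\cap H_{s'}$. Otherwise $H_{s'}\subset\hat H_{s'}$, and $A_{s'}^-=A_s^-\cap H_{s'}$. By Lemma~\ref{lem:red}(ii), the masses of $A_{s'}^+$ and $A_{s'}^-$ differ by at most $\xi_s$. Thus
\begin{equation}\label{eq:onestep}
a_{s'}\le\max_\pm\mu(A_s^\pm\cap H_{s'})+\xi_s\le a_s+\xi_s .
\end{equation}

Suppose that $s'$ is also good, with a child $s''$ of depth at most $N$. Note that removing a fraction at least $(1-\rho)/2$ of the volume of a set removes a fraction at least $\varepsilon_0$ of its mass. Let $J$ be the intersection of the sides of $Q_s$ and $\hat Q_s$ in direction $j(s')\ne j(s)$, and put $\Lambda=\{x:x_{j(s')}\in J\}$. Then
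\[
A_{s'}^+\setminus\Lambda=(\hat Q_s\setminus\Lambda)\cap\hat H_{s'},\qquad A_{s'}^-\setminus\Lambda=(Q_s\setminus\Lambda)\cap H_{s'} .
\]
The sets in parentheses lie in $A_s^+$ and $A_s^-$. Each is the product of the full $j(s)$-side of its box with a set in the other coordinates. The half-spaces keep a fraction at most $\rho(1+2\delta)/(1-2\delta)\le(1+\rho)/2$ of that side. Hence $\mu(A_{s'}^\pm\setminus\Lambda)\le(1-\varepsilon_0)a_s$.

Next, $A_{s'}^\pm\cap\Lambda$ is the product of $J$ with a set in the other coordinates, and $H_{s''}$ removes a fraction at least $1-\rho-\delta\ge(1-\rho)/2$ of $J$. Therefore
\[
\mu(A_{s'}^\pm\cap H_{s''})\le(1-\varepsilon_0)\mu(A_{s'}^\pm)+\varepsilon_0\,\mu(A_{s'}^\pm\setminus\Lambda)\le\tau^2a_s+\xi_s .
\]
By \eqref{eq:onestep}, $a_{s''}\le\tau^2a_s+\xi_s+\xi_{s'}$. Iterate this back to depth $0$ or $1$, and use $a_\emptyset=0$ and \eqref{eq:onestep}. We get $\chi_sa_s\le C\sum_{u\prec s}\tau^{|s|-|u|}\xi_u$ for every $|s|\le N$. Since $\tau>2^{-1/2}$, Lemma~\ref{lem:red}(i) completes the proof.
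\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:var}}]
By scaling, slightly enlarging the interval, and continuity of $x_\kappa$, we may assume that the values lie in a compact subset of $(1,\kappa)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $\mathcal I=\varphi\circ\Phi^{-1}$ satisfies $\mathcal I\mathcal I''=-1$. Hence
\[
W(g)=(\kappa-1)\,\mathcal I\Big(\frac{g-1}{\kappa-1}\Big)
\]
is positive and concave, and $W''=-1/W$. If $\PP(G>z)=p$, then $\mathcal I(p)=\E[G1_{G>z}]\le xp+\E(G-x)_+$ for every $x$. Taking $x=x_\kappa$ gives $W(g)\le x_\kappa g$.

Put $\Delta=g_k-g_{k-1}$, $t_k=\E|\Delta|$ and $w_k=\E W(g_k)$. For $0\le y\le1$, Jensen's inequality gives $\E W(g_{k-1}+y\Delta)\le w_{k-1}$. By Taylor's formula, the martingale property and the Cauchy--Schwarz inequality,
\[
w_{k-1}-w_k=\int_0^1(1-y)\,\E\frac{\Delta^2}{W(g_{k-1}+y\Delta)}\,dy\ge\frac{t_k^2}{2w_{k-1}}\ge at_k-\frac{a^2}2w_{k-1}
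\]
for every $a>0$. With $a=\sqrt{2(\lambda-1)}$, this reads $at_k\le\lambda w_{k-1}-w_k$. Multiplying by $\lambda^{-k}$ and summing gives $a\sum_k\lambda^{-k}t_k\le w_0\le x_\kappa g_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:leaves}}]
By \eqref{eq:cond}, we can choose $\lambda\in(1,\lambda_*)$, and then $\delta$, such that
\[
\vartheta:=\frac{x_\kappa}{\sqrt{2(\lambda-1)}}+\frac{4\delta}{\lambda-1}+\frac{2\rho}{\lambda^d-1}<1 .
\]
The sample is fixed until the last display.

\medskip\noindent\textbf{Step 1: expansion into slabs.}
For $|u|<N$, let $S_u=\hat Q_u\cap(H_{u0}\triangle\hat H_{u0})$ be the slab between the two cuts, and put $\eta_u=\mu(S_u)$. For $s\succ u$, let $u'$ be the child of $u$ with $u'\preceq s$, and define the box
\[
S_{u,s}=S_u\cap\bigcap_{u'\prec v\preceq s}H_v .
\]
For a fixed child $u'$ and $k\ge0$, the boxes $S_{u,s}$ with $s\succeq u'$ and $|s|=|u'|+k$ form a partition $\mathcal P_k$ of $S_u$. These partitions are nested, and $\mathcal P_0$ is trivial. Counting both children,
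\begin{equation}\label{eq:mass}
\sum_{s\succ u,\ |s|=|u|+k}\mu(S_{u,s})=2\eta_u\qquad(k\ge1).
\end{equation}
For a child $s'$ of $s$, we have $1_{\hat Q_{s'}}-1_{Q_{s'}}=(1_{\hat Q_s}-1_{Q_s})1_{H_{s'}}\pm1_{S_s}$. By induction,
\begin{equation}\label{eq:expand}
1_{\hat Q_s}-1_{Q_s}=\sum_{u\prec s}\pm1_{S_{u,s}},
\end{equation}
with one constant sign for each term.

Let $s$ be good with $|s|<N$, and let $\sigma=(1_{\hat Q_s}-1_{Q_s})\mu$. Lemma~\ref{lem:red}(ii) gives $|\sigma(\mathbb R^d)|\le\xi_s$ and $\eta_s\le|\sigma(H_{s0})|+\xi_s$. So $\eta_s\le|\sigma(H_{s0})-\theta_s\sigma(\mathbb R^d)|+2\xi_s$, and \eqref{eq:expand} yields
\begin{equation}\label{eq:renew}
\eta_s\le2\xi_s+\sum_{u\prec s}q(u,s),\qquad q(u,s):=|\mu(S_{u,s0})-\theta_s\mu(S_{u,s})| .
\end{equation}

\medskip\noindent\textbf{Step 2: the total influence of one slab.}
We claim that
\begin{equation}\label{eq:influence}
\sum_{s\succ u,\ s\text{ good}}\lambda^{-(|s|-|u|)}q(u,s)\le\vartheta\,\eta_u .
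\end{equation}
Write $k=|s|-|u|$ and $S=S_{u,s}$. Boxes of zero volume can be ignored. We always have $q(u,s)\le\rho\,\mu(S)$. By \eqref{eq:mass}, the terms with $d\mid k$ contribute at most $2\rho\eta_u/(\lambda^d-1)$.

Suppose $d\nmid k$, so that $j=j(s)\ne j(u)$. In direction $j$, each endpoint of $S$ lies between the corresponding endpoints of $Q_s$ and $\hat Q_s$. To see this for the lower endpoint, suppose first that the path from $u$ to $s$ never takes the upper half of a cut in direction $j$. Then $S$, $\hat Q_u$ and $\hat Q_s$ have the same lower endpoint. Otherwise the lower endpoint of $S$ is the larger of those of $Q_s$ and $\hat Q_u$, and the latter is at most that of $\hat Q_s$. The upper endpoint is symmetric.

Rescale the $j$-side of $Q_s$ to $[0,1]$. Since $s$ is good, the $j$-side of $S$ has endpoints $e$ and $1+e'$ with $|e|,|e'|\le\delta$, and it contains the cut $\theta_s$. Thus $\theta'=|S_{u,s0}|/|S|$ satisfies
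\[
|\theta'-\theta_s|=\frac{|(1-\theta_s)e+\theta_se'|}{1+e'-e}\le2\delta .
\]
Let $g_k$ be the function on $S_u$ equal to the Lebesgue average of $f$ on each box of $\mathcal P_k$. The box $S\in\mathcal P_{k-1}$ splits into $S_{u,s0}$ and $S_{u,s1}$, so
\[
q(u,s)\le|\mu(S_{u,s0})-\theta'\mu(S)|+2\delta\mu(S)=\frac12\int_S|g_k-g_{k-1}|\,dx+2\delta\mu(S).
\]
Under normalized Lebesgue measure on $S_u$, the sequence $(g_k)$ is a martingale in $[m,\kappa m]$ with $g_0=\eta_u/|S_u|$. Apply Lemma~\ref{lem:var} once for each child $u'$, and use \eqref{eq:mass}. The terms with $d\nmid k$ contribute at most $\big(x_\kappa/\sqrt{2(\lambda-1)}+4\delta/(\lambda-1)\big)\eta_u$. This proves \eqref{eq:influence}.

\medskip\noindent\textbf{Step 3: weighted summation.}
For $|s|\le K$, define the deterministic weight
\[
w_s=\max\{\lambda^{|v|-|s|}\ell_v^2:\ v\succeq s,\ |v|\le K\}.
\]
Then $\ell_s^2\le w_s\le\lambda^{-(|s|-|u|)}w_u$ for $u\prec s$. By \eqref{eq:basic}, $w_s\le\rho^{-2}b^{K-|s|}\ell_s^2$, where $b=\max\{1,\lambda\rho^{2/d}\}$. Since $d\ge5$ and $\lambda<\lambda_*$, we have $b<2^{1/2-2/d}$.

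Let $\Sigma$ be the sum of $w_s\eta_s$ over good $s$ with $|s|<K$. Prefixes of good nodes are good, so \eqref{eq:renew} and \eqref{eq:influence} give
\[
\Sigma\le2\sum_{|s|<K}w_s\xi_s+\vartheta\Sigma .
\]
At an exit, Lemma~\ref{lem:red}(iii) and \eqref{eq:expand} give $2^{-|s|}\le Ca_s\le C\sum_{u\prec s}\mu(S_{u,s})$, and all these $u$ are good. Hence, by \eqref{eq:mass},
\[
\mathcal E_K\le C\sum_{u\text{ good},\ |u|<K}w_u\sum_{k\ge1}2\lambda^{-k}\eta_u\le C\Sigma\le C\sum_{|s|<K}w_s\xi_s .
\]
Take expectations, and use Lemma~\ref{lem:red}(i) and \eqref{eq:D}:
\[
\E\,\mathcal E_K\le\frac C{\sqrt n}\sum_{h<K}b^{K-h}2^{h/2}D_h\le C\Big(\frac{2^K}n\Big)^{1/2}D_K\sum_{k\ge1}\big(b\,2^{2/d-1/2}\big)^k .
\]
The series converges, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:osc}}]
Write $\omega=\omega_d\le1$. Here $C_d$ depends only on $d$, while $C$ may also depend on $\kappa$ and $R_0$. By \eqref{eq:basic}, there is $h_0=h_0(d,\kappa,R_0)$ such that $2\ell_s\le R_0$ for $|s|\ge h_0$.

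Let $s$ be good with $h_0\le|s|<N$, and put $j=j(s)$ and $L=L_j(s)$. On $Q_s^*$ we have $f_0\le f\le(1+\omega)f_0$ for some constant $f_0$. Let $z,\hat z$ be the midpoints of the $j$-sides of $Q_s,\hat Q_s$, and let $P,\hat P$ be the volumes of their cross-sections perpendicular to that direction. Then
\[
|c_s-z|\le\omega L,\qquad|\hat P-P|\le C_dr_sP,\qquad P\le C_d\hat P,\qquad|Q_s\triangle\hat Q_s|\le C_dr_sPL .
\]
Put $\Gamma(B)=\mu(B\cap H_{s0})-\mu(B)/2$, so that $\Gamma(Q_s)=0$. Both cuts pass through $\hat Q_s$. By Lemma~\ref{lem:red}(ii), the part of $\hat Q_s$ between them has mass at most $|\Gamma(\hat Q_s)-\Gamma(Q_s)|+2\xi_s$. Splitting $f$ as $f_0+(f-f_0)$, we obtain
\[
f_0\hat P|\hat c_s-c_s|\le f_0\big(\hat P|\hat z-z|+|\hat P-P|\,|c_s-z|+\omega|Q_s\triangle\hat Q_s|\big)+2\xi_s .
\]
We have $|\hat z-z|\le r_{s,j}L$ and $2^{-|s|}\le2f_0PL$. Each child $s'$ has $L_j(s')\ge L/(2+\omega)$. Hence
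\[
r_{s',j}\le(2+\omega)\big(r_{s,j}+C_d\omega r_s+C_d2^{|s|}\xi_s\big),
\]
and the errors in the other directions are unchanged.

Now let $s\prec v$ with $|s|\ge h_0$, $|v|=|s|+d\le N$ and $\chi_v=1$. Each direction is cut once between $s$ and $v$. With $R=\max_{s\preceq u\preceq v}r_u$ and $\Xi=\sum_{s\preceq u\prec v}2^{|u|}\xi_u$, it follows that
\[
R\le(2+\omega)(r_s+C_d\omega R+C_d\Xi).
\]
For $\omega_d$ small enough, this gives $r_v\le\frac52r_s+C\Xi$.

Put $y_h=\max_{|s|=h}\|\chi_s\min\{r_s,1\}\|_4$. Lemmas~\ref{lem:red}(iii) and~\ref{lem:branch} give $y_h\le Cn^{-1/2}$ for $h<h_0+d$. For $h_0\le h\le N-d$, the last paragraph and Lemma~\ref{lem:red}(i) give $y_{h+d}\le\frac52y_h+C(2^h/n)^{1/2}$. Since $5/2<2^{d/2}$ for $d\ge3$, induction yields $y_h\le C(2^h/n)^{1/2}$. An exit has $r_s>\delta$, so Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady, \emph{On optimal matchings}, Combinatorica 4 (1984), 259--264.
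\bibitem{BD} M. Bazzani and S. Dasgupta, \emph{Performance bounds for nearest neighbor search with $k$-d trees}, arXiv:2605.11313.
\bibitem{Burk} D. L. Burkholder, \emph{Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab. 12 (1984), 647--702.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.
\bibitem{FG} N. Fournier and A. Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields 162 (2015), 707--738.
\bibitem{BSP} B. Genest, N. Bonneel, V. Nivoliers and D. Coeurjolly, \emph{BSP-OT: Sparse transport plans between discrete measures in loglinear time}, ACM Trans. Graph. (2025).
\bibitem{Kiefer} J. Kiefer, \emph{On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm}, Pacific J. Math. 11 (1961), 649--660.
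\bibitem{HCP} T. Li, C. Meng, H. Xu and J. Yu, \emph{Hilbert curve projection distance for distribution comparison}, arXiv:2205.15059.
\bibitem{MZ} J.-F. Mertens and S. Zamir, \emph{The maximal variation of a bounded martingale}, Israel J. Math. 27 (1977), 252--276.
\bibitem{NN} E. Negrini and L. Nurbekyan, \emph{Applications of no-collision transportation maps in manifold learning}, arXiv:2304.00199.
\bibitem{NIO} L. Nurbekyan, A. Iannantuono and A. M. Oberman, \emph{No-collision transportation maps}, arXiv:1912.02317.
\bibitem{HiMAP} T. Wang, Q. Huang, J. Zhu and C. Meng, \emph{HiMAP: Hilbert mass-addressed parameterization for multivariate barycenters and Fr\'echet regression}, arXiv:2603.03674.
\bibitem{ZWZ} Y. Zhang, T. Wang and J. Zhang, \emph{SRRM: Improving recursive transport surrogates in the small-discrepancy regime}, arXiv:2603.18781.
\end{thebibliography}

\end{document}
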